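\documentclass[letterpaper, 10 pt, conference]{ieeeconf}
\usepackage{cite}
\usepackage{amsmath,amssymb,mathtools}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{corollary}{Corollary}
\newtheorem{remark}{Remark}
\newtheorem{algorithm}{Algorithm}
\newcommand{\CVaR}{\mathrm{CVaR}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}
\title{\LARGE \bf Tight Memory Bounds for CVaR-based Reach-Avoid Control\\ on an Infinite Time Horizon}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The Conditional Value-at-Risk (CVaR) of a supremum of stage costs can be minimized by appending one number to the state, and $O(1/\eps)$ values of this number suffice for accuracy $\eps$. We show that this bound does not extend to reach-avoid costs, and we find the bounds that replace it. We consider fully observed systems with a given initial state, a compact control space, a weakly continuous transition kernel, and continuous stage costs in $[0,1]$. In the worst case, a controller that reads only the current state needs $\Theta(\eps^{-2})$ memory values. A controller that also reads the previous state needs $\Theta(\eps^{-3/2})$, and no longer window of fixed length improves this order. The constants depend on neither the system nor the risk level. Both results are cases of a formula for all monotone, regular safety and co-safety specifications that have a neutral letter.
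\end{abstract}

\section{Introduction}
Stochastic safety and reach-avoid problems are usually posed in terms of a probability of success \cite{abate,summers}. A probability does not distinguish a narrow miss from a severe one. For this reason, Wei, Fau{\ss}, and Chapman \cite{wei}, building on \cite{chapman}, minimize the CVaR of $\sup_t c(X_t,U_t)$ on an infinite time horizon. They prove that a time-invariant policy is optimal once the running maximum of $c$ is appended to the state. They point to the modest memory requirements of this policy, and they name risk-averse reach-avoid problems as the next step.

We ask how far such a small augmentation can be carried. Let $c$ measure the violation of a constraint, and let $g$ measure the distance to a target. In a hydro-electric system, for instance, $c$ may be a flood level and $g$ a shortfall in the energy generated. Writing $c_t=c(X_t,U_t)$ and $g_t=g(X_t,U_t)$, the usual reach-avoid cost \cite{margellos,fisac} is
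\begin{equation}\label{ra}
Y=\inf_{t\ge0}\ \max\{g_t,c_0,\dots,c_t\}.
\end{equation}
The past enters \eqref{ra} through two numbers: the running maximum of $c$, and the best cost secured so far. Gridding both takes order $\eps^{-2}$ memory values for accuracy $\eps$.

We prove that this order cannot be improved by any controller that, like the one in \cite{wei}, reads only its memory and the current state. If the controller also reads the previous state, the order is exactly $\eps^{-3/2}$. Both bounds are worst cases over systems satisfying the regularity conditions of \cite{wei}, with costs in $[0,1]$ and a given initial state. They hold uniformly in the risk level. More generally, we compute both exponents for a class of temporal logic specifications (Definition~\ref{defspec}).

State augmentation is a standard tool for CVaR \cite{bauerle} and for objectives built from running extrema \cite{veviurko,sharpless}. The costs we study are robustness measures in the sense of \cite{fainekos}, whose risk is considered in \cite{lindemann}. The closest necessity result that we know is due to Poiani, Bernasconi, and Celli \cite{poiani}. For the best return over several finite-horizon rollouts, they show that neither of two statistics can be dropped, and they grid both. Kutay, Eryilmaz, and Shroff \cite{kutay} bound the loss of finite-memory controllers under partial observation by exhibiting histories that require different actions, as we also do. For deterministic safety games, Colcombet, Fijalkow, and Horn \cite{colcombet} characterize memory by antichains of residual languages. In our problem, the relevant objects turn out to be chains. We know of no earlier tight relation between memory and accuracy for \eqref{ra}.

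The proofs have two main parts:
\begin{enumerate}
\item Finite systems that test whether the controller has retained each statistic (Theorem~\ref{lower}). One test adapts the prefix-revealing idea used in communication lower bounds \cite{miltersen}.
\item A state-dependent rule for rounding the best secured cost to one of $O(\eps^{-1/2})$ values (Theorem~\ref{upper}). It is classical that this many tangents approximate a Lipschitz concave function \cite{rote}, and adaptive dyadic partitions go back to \cite{birman}. The difficulty here is that the function changes with the state at every step, so rounding errors could accumulate.
\end{enumerate}
Our bounds count the memory values carried from one step to the next. They do not reduce the offline computation, and we have not optimized the constants.

Section~\ref{prelim} gives background, and Section~\ref{problem} states the problem. Section~\ref{aug} defines the augmented state. Section~\ref{theory} proves the bounds, Section~\ref{examples} evaluates them for examples, and Section~\ref{conc} concludes.

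\section{Preliminaries}\label{prelim}
\subsection{Conditional Value-at-Risk}
Write $a^+=\max\{a,0\}$. For a bounded random variable $Y$ and $\alpha\in(0,1]$, let \cite{rockafellar}
\begin{equation}\label{cvar}
\CVaR_\alpha(Y)\coloneqq\min_{s\in\mathbb R}\big(s+\tfrac1\alpha E(Y-s)^+\big).
\end{equation}
This functional is monotone, positively homogeneous, and translation equivariant. It changes by at most $E|Y-Y'|/\alpha$ when $Y$ is replaced by $Y'$. If $Y$ takes values in $\{0,\dots,K\}$, then this set contains a minimizer $s$. If $Y\ge0$ and $P(Y>0)\le\alpha$, then $s=0$ is a minimizer, so $\CVaR_\alpha(Y)=E(Y)/\alpha$.

\subsection{Specifications}
A \emph{letter} is a subset of $\{1,\dots,p\}$, and $\top$ is the set of all infinite words. For words of equal length, $w\le w'$ means that each letter of $w$ is contained in the corresponding letter of $w'$. For $A\subseteq\top$ and a finite word $\gamma$, let $A\cdot\gamma\coloneqq\{w:\gamma w\in A\}$. The sets $L\cdot\gamma$ are the \emph{residuals} of $L$. A residual describes what remains to be done after $\gamma$.

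\begin{definition}[Specification]\label{defspec}
A specification is a set $L\subseteq\top$ with the following properties.
\begin{enumerate}
\item It is \emph{monotone}: $w\in L$ and $w\le w'$ imply $w'\in L$.
\item It is \emph{regular}: it has finitely many residuals.
\item It is of \emph{safety} type (every $w\notin L$ has a prefix with residual $\emptyset$) or of \emph{co-safety} type (every $w\in L$ has a prefix with residual $\top$). If both hold, we treat it as safety type.
\item It has a \emph{neutral letter} $\sigma^\circ$, meaning that $A\cdot\sigma^\circ=A$ for every residual $A$.
\end{enumerate}
\end{definition}

The last property allows waiting, so it excludes deadlines. Residuals inherit all four properties. In particular, $A\cdot\sigma$ is non-decreasing in both the residual $A$ and the letter $\sigma$.

\section{Problem Statement}\label{problem}
A system consists of Borel state and control spaces $S$ and $C$, a transition kernel $Q(\cdot|x,u)$, an initial state $x_0$, and stage costs $c^1,\dots,c^p:S\times C\to[0,1]$. At a threshold $r\in[0,1)$, the pair $(x,u)$ produces the letter
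\[
\sigma_r(x,u)\coloneqq\{i:c^i(x,u)\le r\}.
\]
A trajectory produces the word $w_r\coloneqq(\sigma_r(X_t,U_t))_{t\ge0}$. Its cost is the threshold at which the specification begins to hold,
\begin{equation}\label{cost}
Y\coloneqq\inf\{r\in[0,1):w_r\in L\},\qquad\inf\emptyset\coloneqq1.
\end{equation}
Both the cost of \cite{wei} and the cost \eqref{ra} have this form (Section~\ref{examples}). Let $V_\alpha^*$ be the infimum of $\CVaR_\alpha(Y)$ over all randomized history-dependent policies. A policy is \emph{$\eps$-optimal} if $\CVaR_\alpha(Y)\le V_\alpha^*+\eps$.

\begin{definition}[Controller]
A controller with \emph{window} $\ell\ge0$ and $m$ \emph{memory values} keeps a variable $M_t\in\{1,\dots,m\}$ with $M_0=1$. At time $t$, it draws $(U_t,M_{t+1})$ from a Borel kernel
\[
\Gamma_t(\cdot\,|\,M_t,X_{t-\ell},\dots,X_t),
\]
where $X_t\coloneqq x_0$ for $t<0$. It is \emph{stationary} if $\Gamma_t$ is deterministic and does not depend on $t$.
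\end{definition}

The update $Z_{t+1}=\max\{Z_t,c(X_t,U_t)\}$ of \cite{wei} has window $0$. Window $1$ lets the memory update depend on the transition just observed.

Let $m_\ell(L,\alpha,\eps)$ be the least $m$ such that every system satisfying Assumption~\ref{as} below has an $\eps$-optimal controller with window $\ell$ and $m$ memory values. The problem is to determine the order of $m_\ell(L,\alpha,\eps)$.

\section{State-Space Augmentation Approach}\label{aug}
\subsection{Profiles}
Fix thresholds $r_0<\dots<r_{J-1}$ in $[0,1)$. A \emph{profile} $\phi$ is a sequence of residuals $\phi(0)\subseteq\dots\subseteq\phi(J-1)$. Its update $\phi\cdot(x,u)$ has entries $\phi(k)\cdot\sigma_{r_k}(x,u)$. The augmented state is $(X_t,\phi_t)$, where
\[
\phi_0\coloneqq(L,\dots,L),\qquad\phi_{t+1}\coloneqq\phi_t\cdot(X_t,U_t).
\]

The \emph{ceiling} $y(\phi)$ is the number of entries other than $\top$. It represents the best cost secured so far, and updates never increase it. In the safety case, let $\rho(\phi)$ be the number of entries equal to $\emptyset$. In the co-safety case, let $\rho(\phi)\coloneqq y(\phi)$. Then $\rho\le y$, and $\rho(\phi_t)$ converges monotonically to the number of thresholds $r_k$ with $w_{r_k}\notin L$.

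The \emph{truncation} $\phi|k$ replaces all entries of index at least $k$ by $\top$. Truncation commutes with updates, and
\begin{equation}\label{trunc}
y(\phi|k)=\min\{k,y(\phi)\},\quad\rho(\phi|k)=\min\{k,\rho(\phi)\}.
\end{equation}
A profile is \emph{finished} if every entry is $\emptyset$ or $\top$. Updates do not change a finished profile, and its truncations are finished.

\subsection{Chains}
A \emph{chain} of length $h\ge0$ is a sequence $A_0\subsetneq\dots\subsetneq A_h$ with $A_j=L\cdot\gamma_j$ for finite words $\gamma_0\le\dots\le\gamma_h$ of equal length. The distinct entries of $\phi_t$ form a chain, as does any non-empty subset of them. Every chain except $(\emptyset,\top)$ is called \emph{proper}.

\begin{definition}[Exponents]
For window $\ell$, a chain of length $h$ has \emph{weight} $h-\frac12$ if $\ell\ge1$, $h\ge1$, and $A_h=\top$. Otherwise, its weight is $h$. The exponent $d_\ell$ is the largest weight of a proper chain. Note that $d_\ell=d_1$ for all $\ell\ge1$.
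\end{definition}

\subsection{Outline of Theory}
Given its chain, a profile is determined by the $h$ positions at which its entries change. Theorem~\ref{lower} shows that a controller can be forced to retain these positions. Theorem~\ref{upper} shows that with window $1$, the position at which $\top$ begins needs only half as many bits as the others. Together they give $m_\ell(L,\alpha,\eps)=\Theta(\eps^{-d_\ell})$ (Corollary~\ref{main}).

\section{Theoretical Results}\label{theory}
Throughout, $L$ is a specification, $N=2^n$ with $n\ge4$, and $K=N^2$. The following assumption is implied by \cite[Assumption 1]{wei} after scaling the costs.

\begin{assumption}\label{as}
The space $C$ is compact, the kernel $Q$ is weakly continuous, and $c^1,\dots,c^p$ are continuous.
\end{assumption}

Finite systems satisfy both assumptions.

\begin{theorem}[Lower bound]\label{lower}
Let $\alpha\in(0,1]$ and $\ell\ge0$. Suppose that $L$ has a proper chain of length $h\ge1$ and weight $d$. There is a finite system on which every controller with window $\ell$ and at most $K^d/2$ memory values satisfies
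\[
\CVaR_\alpha(Y)\ge V_\alpha^*+\frac1{128\,h(h+1)K}.
\]
\end{theorem}

\begin{proof}
Let the chain be $A_j=L\cdot\gamma_j$ for $0\le j\le h$. Put $A_{-1}=\emptyset$ and $\lambda=1/(4h+4)$.

\emph{Step 1: building blocks.} A \emph{neutral state} has $c^i=0$ for $i\in\sigma^\circ$ and $c^i=1$ otherwise. Inserting finitely many neutral states in a trajectory does not change $Y$. To \emph{play a word at level $a$} is to follow a deterministic path on which $c^i=a$ when $i$ is in the current letter and $c^i=1$ otherwise.

Whenever $A_j\setminus A_{j-1}$ is non-empty, it contains a word $w^j$ whose letters are eventually neutral. To obtain one, take any word in this set. Cut it after a prefix that sends $A_{j-1}$ to $\emptyset$ (safety) or $A_j$ to $\top$ (co-safety), and append neutral letters. Such a word can be played with finitely many states. In the same way, $L$ contains an eventually neutral word.

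\emph{Step 2: the system.} The initial state is neutral. With probability $1-\alpha$, the system plays a word of $L$ at level $0$, so that $Y=0$. Otherwise, it enters the main branch. Hence, under every policy, $\CVaR_\alpha(Y)$ is the conditional mean of $Y$ on the main branch.

Let $\Xi_k=\{(i+\frac12)/k:0\le i<k\}$. On the main branch, the system draws $\xi_1,\dots,\xi_h$ independently and uniformly from $\Xi_K$, except that $\xi_h$ is drawn from $\Xi_N$ if $d=h-\frac12$. Thus $\xi$ has $K^d$ equally likely values. Put
\[
z_0=0,\quad z_j=\lambda(4j+\xi_j)\ \ (1\le j\le h),\quad z_{h+1}=1.
\]
The system follows a path as long as $\gamma_0$, whose states record $\xi$. At position $t$ of this path, $c^i=z_j$ for the least $j$ such that the $t$th letter of $\gamma_j$ contains $i$, and $c^i=1$ if there is no such $j$. After this path, the residual at each threshold $r\in[z_j,z_{j+1})$ is $A_j$.

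Next come $\ell$ neutral states that do not depend on $\xi$, and then a neutral \emph{test state}. The test state displays an index $j$, uniform on $\{1,\dots,h\}$. If $A_j=\top$, it also displays a number $\theta\in[0,1]$. The control space is $\Xi_K$, and controls have an effect only at test states.

The test ends with an outcome $O(j,a)$, which plays $w^j$ at level $a<1$. At thresholds $r\ge a$, the remaining word is $w^j$, which is accepted exactly when $r\ge z_j$. At thresholds $r<a$, all remaining letters are empty, and by monotonicity only the residual $\top$ contains that word. Therefore $O(j,a)$ gives
\begin{equation}\label{outcome}
Y=\max\{z_j,a\}\quad\text{if }A_h\ne\top\text{ or }a\le z_h.
\end{equation}
All outcomes used below meet this condition.

A \emph{table} assigns a control to each test state. Its \emph{regret} on test $j$, given $\xi$, is its expected cost minus that of the best answers for $\xi$. We now define the tests so that this regret depends on $\xi$ only through $\xi_j$ and so that the following holds.
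\begin{quote}
$(*)$ For each table and each $j$, at most one value of $\xi_j$ has regret below $\lambda/(16K)$ on test $j$.
\end{quote}

\emph{Step 3: the test when $A_j\ne\top$.} The control $u$ leads to $O(j,\lambda(4j+u))$ with probability $(2-u)^{-1/2}$, and to $O(j,\lambda(4j+2))$ otherwise. Put $\mu=2-\xi_j$ and $\nu=2-u$, both in $[1,2]$. By \eqref{outcome}, the expected cost is
\[
\lambda\big(4j+2-\min\{\mu,\nu\}/\sqrt\nu\big).
\]
Moreover,
\[
\sqrt\mu-\frac{\min\{\mu,\nu\}}{\sqrt\nu}\ge\frac{|\sqrt\mu-\sqrt\nu|}{\sqrt2}\ge\frac{|\mu-\nu|}4.
\]
So $u=\xi_j$ is best, and any other control has regret at least $\lambda/(4K)$. This proves $(*)$ for this test.

\emph{Step 4: the test when $j=h$ and $A_h=\top$.} The word $w^{h-1}$ exists because the chain is proper. A control $u<\frac12$ leads to $O(h,0)$ or $O(h-1,\lambda(4h-2))$ with equal probabilities. A control $u>\frac12$ leads to $O(h-1,\lambda(4h-1+\theta/2))$. The expected costs are
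\[
\lambda(4h-1+\xi_h/2)\quad\text{and}\quad\lambda(4h-1+\theta/2).
\]
Thus the test asks whether $\xi_h<\theta$, and a wrong answer loses $\lambda|\xi_h-\theta|/2$.

If $\ell\ge1$, draw $\theta$ uniformly from $\{1/N,2/N,\dots,1\}$. Any two points of $\Xi_N$ are separated by such a $\theta$, so a table is always right for at most one point. Every other point has regret at least $\frac1N\cdot\frac\lambda2\cdot\frac1{2N}=\lambda/(4K)$.

If $\ell=0$, the test state directly follows a state that records $\xi$, so the law of $\theta$ may depend on $\xi_h$. Let $\mathcal T(\xi_h)$ be the set of midpoints of the dyadic subintervals of $[0,1]$ that contain $\xi_h$ and have length at least $2/K$. Give each $\theta\in\mathcal T(\xi_h)$ the probability
\[
1/(8K|\xi_h-\theta|),
\]
and give the remaining probability to $\theta=1$.

To see that this is possible, write $K\xi_h=i+\frac12$. The midpoints to the left of $\xi_h$ correspond to the ones in the binary expansion of $i$. For the one of value $2^k$, we have $K|\xi_h-\theta|=(i\bmod2^k)+\frac12$. For the $t$th lowest one, this is at least $2^{t-1}-\frac12\ge2^{t-2}$. So the left midpoints receive total probability at most $\frac12$. By symmetry, so do the right midpoints.

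Two distinct points of $\Xi_K$ are separated by the midpoint of the smallest dyadic interval containing both, and this midpoint belongs to both sets $\mathcal T$. Hence a table is right on all of $\mathcal T(\xi_h)$ for at most one $\xi_h$. Each wrong answer on $\mathcal T(\xi_h)$ contributes $\lambda/(16K)$ to the regret. This completes the proof of $(*)$.

\emph{Step 5: counting.} The test occurs at a fixed time. At that time, the window holds only the test state and the $\ell$ common neutral states. Given $\xi$, the memory value is independent of the test state, because it was drawn one step earlier. Sample in advance the controller's answer for every memory value and test state. This produces one table per memory value, independently of $\xi$.

By $(*)$, each table has regret at least $\lambda/(16hK)$, averaged over $j$, for all but at most one $\xi$. With at most $K^d/2$ tables, at least half of the values of $\xi$ have this much regret under every table. The expected regret is therefore at least $\lambda/(32hK)$, which is the stated bound.
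\end{proof}

\begin{theorem}[Upper bound]\label{upper}
There is a constant $B_L$, depending only on $L$, such that the following holds. For every system satisfying Assumption~\ref{as} and every $\alpha\in(0,1]$, there is
\begin{itemize}
\item[\textbf{a)}] a stationary $(2/K)$-optimal controller with window $0$ and at most $B_LK^{d_0}$ memory values;
\item[\textbf{b)}] a stationary $(42/K)$-optimal controller with window $1$ and at most $B_LK^{d_1}$ memory values.
\end{itemize}
\end{theorem}

The proof rests on four lemmas. In them, the thresholds are arbitrary, with $J\le K$.

We work with a \emph{stopped system}. Let $\beta=1$ in the safety case, and let $\beta\in(0,1)$ in the co-safety case. After each update, with probability $1-\beta$ and independently of the past, the state moves to an absorbing state $\partial$ at which the profile stays fixed. The cost of the stopped system is $G\coloneqq\lim_t\rho(\phi_t)$. For every state $x$ and every profile $\phi$, let $v(x,\phi)$ be the infimum of $E(G)$ over all policies started at $(x,\phi)$.

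The first lemma adapts \cite[Ths. 1 and 2]{wei} and is proved in the Appendix.

\begin{lemma}[Optimal selector]\label{selector}
The function $v$ is Borel. There is a Borel map $\kappa$ such that $U_t=\kappa(X_t,\phi_t)$ attains $v$ from every pair $(x,\phi)$, and $\kappa$ equals one fixed control on all finished profiles.
\end{lemma}

Let $q(x,\phi)$ be the probability that $G=y(\phi)$ under $\kappa$, starting at $(x,\phi)$. This is a Borel function. Apply the control $\kappa(x,\phi)$, and let $(X',\phi')$ be the next pair. The Markov property and the optimality of $\kappa$ give
\begin{align}
v(x,\phi)&=E\,v(X',\phi'),\label{mv}\\
v(x,\phi|a)&\le E\,v(X',\phi'|a)\quad\text{for all }a,\label{ma}\\
q(x,\phi)&=\one\{y(\phi')=y(\phi)\}\,E\,q(X',\phi').\label{mq}
\end{align}
When $(x,\phi)$ is understood, we write, for $0\le k\le y(\phi)$,
\[
v_k\coloneqq v(x,\phi|k),\qquad q_k\coloneqq q(x,\phi|k).
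\]
For $k\ge1$, we define the relative slope $\eta_k\coloneqq Kq_k/v_k$, with $0/0\coloneqq0$.

\begin{lemma}[Tangents]\label{tangent}
For $0\le j,k\le y(\phi)$,
\begin{equation}\label{tan}
v_k\le v_j+q_j(k-j).
\end{equation}
Moreover, $v_k$ is non-decreasing, $q_k$ and $\eta_k$ are non-increasing, and $\eta_k\le K/k$.
\end{lemma}

\begin{proof}
Start at $(x,\phi)$, but use the controls that $\kappa$ would use from $(x,\phi|j)$. By \eqref{trunc}, we have $v_j=E\min\{j,G\}$, $q_j=P(G\ge j)$, and $v_k\le E\min\{k,G\}$. Now \eqref{tan} follows from
\[
\min\{k,G\}\le\min\{j,G\}+(k-j)\one\{G\ge j\}.
\]
Taking $k<j$ in \eqref{tan} shows that $v_k\le v_j$. Adding \eqref{tan} to the same inequality with $j$ and $k$ exchanged shows that $q$ is non-increasing. Taking $k=0$ gives $jq_j\le v_j$. The claims about $\eta$ follow.
\end{proof}

The next rule clears the lowest binary one of the ceiling when doing so changes the slope $q$ only slightly. It rounds \emph{down}, so the controller acts as if it had secured a slightly better cost than it has.

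\begin{algorithm}[Rounding]\label{alg}
Let $(x,\phi)$ be given, and put $j=y(\phi)$. The pair is \emph{eligible} if $x\ne\partial$, $N<j<J$, and $N$ does not divide $j$. For an eligible pair, define the following.
\begin{enumerate}
\item The \emph{size} $b$ is the largest power of two dividing $j$. Put $j'=j-b$. Then $b<N$ and $j'\ge N\lfloor j/N\rfloor\ge N$.
\item The \emph{rank} $i$ is the largest integer $i\le n$ with $\eta_{j'}\le8^{-i}$. It may be negative. Put $\Delta_i=2^{-|i|}K$.
\item If $0\le i<n$, the \emph{anchor} is $a=\Delta_i(\lfloor j/\Delta_i\rfloor-1)$. The pair is \emph{flat} if, in addition, $a\ge1$ and $\eta_a\le8^{-i}$. All other pairs of rank below $n$ are \emph{steep}.
\item The \emph{tolerance} is $\omega=2^i$ for a flat pair and $\omega=1$ for a steep pair.
\end{enumerate}
Replace $\phi$ by $\phi|j'$ if the pair is eligible and either $i=n$ or
\begin{equation}\label{rule}
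q_{j'}-q_j\le\omega\,q_{j'}/\sqrt{bN}.
\end{equation}
Otherwise, call the pair \emph{stable}.
\end{algorithm}

The \emph{rounding policy} stores a profile, initially $\phi_0$. At each time, it applies Algorithm~\ref{alg} until the pair is stable. It then applies $\kappa$ to that pair and updates the stored profile.

\begin{lemma}[Few stable ceilings]\label{count}
Let $x\in S$, and let $\psi$ be a profile with $y(\psi)=J$. The number of $j\in\{0,\dots,J\}$ for which $(x,\psi|j)$ is stable is $O(N)$, with an absolute constant.
\end{lemma}

\begin{proof}
All of these pairs use the same sequences $v_k,q_k,\eta_k$, namely those of $(x,\psi)$. At most $2N+2$ values of $j$ are ineligible. Fix a size $b$ and a rank $i<n$. For a stable $j$ of this size and rank, \eqref{rule} fails, and so
\[
\eta_{j'}-\eta_j\ge\frac{K(q_{j'}-q_j)}{v_{j'}}>\frac{\omega\,\eta_{j'}}{\sqrt{bN}}>\frac{\omega\,8^{-i-1}}{\sqrt{bN}}.
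\]
The intervals $[j',j]$ of size $b$ are disjoint, so these decrements of $\eta$ sum to at most $8^{-i}$. Hence there are at most $8\cdot2^{-i}\sqrt{bN}$ stable flat values and at most $8\sqrt{bN}$ stable steep values.

There are also at most $\Delta_i/b$ steep values. If $i<0$, then $\eta_{j'}\le K/j'$ gives $j'<8^{i+1}K\le2\Delta_i$, and $j'$ is a positive multiple of $2b$. If $i\ge0$, let $k\ge1$ be the least index with $\eta_k\le8^{-i}$. Steepness gives $a<k$, so
\[
k\le j'<j<a+2\Delta_i<k+2\Delta_i.
\]
The claim follows because values of size $b$ are $2b$ apart and $b$ divides $\Delta_i$.

The number of stable steep values is therefore at most
\[
(8\sqrt{bN})^{3/4}(\Delta_i/b)^{1/4}\le5N\,2^{-|i|/4}(b/N)^{1/8}.
\]
Summing this bound over all integers $i$, the flat bound over $i\ge0$, and both over $b=N/2,N/4,\dots,1$ gives $O(N)$.
\end{proof}

\begin{lemma}[Total rounding error]\label{error}
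Put $\bar v=v(x_0,\phi_0)$, and let $G$ be the cost computed from the true, unrounded profiles. Under the rounding policy,
\[
E(G)\le\bar v+5P(G\ge N)+22\,\bar v/K.
\]
\end{lemma}

\begin{proof}
Index the run by \emph{moves}, each of which is one rounding or one control step. The symbols $v,q,y$ refer to the current state and the stored profile. The ceiling $y$ never increases, so there are at most $K$ roundings. A \emph{drop} is a control step that decreases $y$. Let $y_\infty$ and $\hat G$ be the limits of $y$ and $\rho$ along the stored profiles.

The stored profile is always the true profile truncated at $y$. Thus $\hat G=\min\{y_\infty,G\}$. Under $\kappa$ without rounding, the martingale convergence theorem gives, almost surely,
\begin{equation}\label{limits}
v\to\hat G,\qquad q\to\one\{\hat G=y_\infty\}.
\end{equation}
For each $t$, the run follows $\kappa$ from move $t$ onward on the event that no later rounding occurs. These countably many events cover all runs. So \eqref{limits} also holds under the rounding policy.

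\emph{Step 1: the price of one rounding.} Let $e\ge0$ be the true ceiling minus the stored ceiling. A drop resets $e$ to $0$, and other control steps do not increase it. A rounding of size $b$ adds $b$ to $e$ and leaves a ceiling divisible by $2b$. By induction, $e<b$ just before every rounding of size $b$.

Consider $\Psi=v+qe$, which starts at $\bar v$. By \eqref{limits}, its limit is at least $G$: either $\hat G<y_\infty$ and $G=\hat G$, or the limit equals the final true ceiling. By \eqref{mv} and \eqref{mq}, control steps do not increase $\Psi$ in conditional mean. By \eqref{tan}, a rounding changes it by
\[
v_{j'}+q_{j'}(e+b)-v_j-q_je\le(q_{j'}-q_j)(e+b).
\]
Bounded convergence now gives
\begin{equation}\label{total}
E(G)\le\bar v+E\sum_{\text{roundings}}2b\,(q_{j'}-q_j).
\end{equation}
For a rounding of rank below $n$, \eqref{rule} bounds the summand by $2\sqrt{b/N}\,\omega\,q_{j'}$.

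\emph{Step 2: most roundings are erased by a later drop.} Call a rounding \emph{lasting} if no drop follows it and $\hat G=y_\infty$. After a given rounding, consider $q$ times the indicator that no drop has occurred since. This is a bounded submartingale, by \eqref{mq} and because roundings do not decrease $q$. By \eqref{limits}, the rounding is lasting with conditional probability at least $q_{j'}$.

Between drops, the sizes of successive roundings strictly increase. So at most one rounding of each size is lasting. Consequently, if $\mathcal R$ is a set of roundings of one size, with membership determined when the rounding occurs, then
\begin{equation}\label{last}
E\sum_{\mathcal R}q_{j'}\le P(\mathcal R\text{ contains a lasting rounding}).
\end{equation}
Roundings never cross a multiple of $N$. A lasting rounding from $j$ therefore implies $G\ge\hat G\ge N\lfloor j/N\rfloor\ge N$. In particular, for each size $b$,
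\begin{equation}\label{steep}
E\sum_{\text{steep, size }b}\omega\,q_{j'}\le P(G\ge N).
\end{equation}

\emph{Step 3: flat roundings.} For a fixed integer $a\ge0$, let $D^a=v(x,\phi)-v(x,\phi|a)$, evaluated at the current stored pair. Roundings do not increase $D^a$. By \eqref{mv} and \eqref{ma}, it is a supermartingale. Also, $D^a\ge(v-a)^+$ and $D^0=v$.

Let $\mathcal R$ consist of the flat roundings with size $b$, rank $i$, and anchor $a$. Since $N$ divides $\Delta_i$, a lasting member of $\mathcal R$ implies $\hat G\ge a+\Delta_i$. Just after the first member of $\mathcal R$, \eqref{tan} and flatness give
\[
D^a=v_{j'}-v_a\le2\Delta_i\,q_a\le2\Delta_i\,8^{-i}D^0/K.
\]
By \eqref{limits} and Markov's inequality, the conditional probability of $\hat G\ge a+\Delta_i$ is at most $D^a/\Delta_i$. Optional stopping for $D^0$ now bounds the right side of \eqref{last} by $2\cdot8^{-i}\bar v/K$. There are at most $2^i$ anchors of rank $i$, and $\omega=2^i$. Hence
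\begin{equation}\label{flat}
E\sum_{\text{flat, size }b}\omega\,q_{j'}\le\sum_{i\ge0}2\cdot2^{-i}\,\bar v/K=4\bar v/K.
\end{equation}

\emph{Step 4: summation.} A rounding of rank $n$ has $q_{j'}\le N^{-3}v_{j'}/K$, so it contributes at most $2v_{j'}/K^2$ to \eqref{total}. Applying optional stopping to $D^0$ at each of the at most $K$ roundings bounds their expected contribution by $2\bar v/K$. Finally, $\sum_b2\sqrt{b/N}<5$. Substituting \eqref{steep} and \eqref{flat} in \eqref{total} proves the lemma.
\end{proof}

We can now prove Theorem~\ref{upper}.

\begin{proof}
\emph{Discretization.} Let $H$ be the cost of the stopped system for the thresholds $0,1/K,\dots,(K-1)/K$. Couple the stopped system with the original one by an independent stopping time. The number of these thresholds with $w_r\notin L$ lies in $[KY,KY+1]$. In the safety case, $H$ equals this number. In the co-safety case, $H$ is at least this number, and for each fixed policy it converges to this number in mean as $\beta\to1$. Thus $KY\le H$, and by considering a nearly optimal policy we can fix $\beta$ so that
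\[
W\coloneqq\inf\CVaR_\alpha(H)\le KV_\alpha^*+2.
\]
Here the infimum is over all policies.

As in \cite{wei}, exchange this infimum with the minimum in \eqref{cvar}. For some $s\in\{0,\dots,K\}$, we obtain $W=s+\frac1\alpha\inf E(H-s)^+$. From now on, use only the $J=K-s$ thresholds $s/K,\dots,(K-1)/K$. Then $G=(H-s)^+$ and $W=s+\bar v/\alpha$. Since $W\le K$, we have $\bar v\le\alpha K$. Any policy with $E(G)=\bar v+\Lambda$ satisfies
\begin{equation}\label{transfer}
\CVaR_\alpha(Y)\le\frac{s+E(G)/\alpha}K\le V_\alpha^*+\frac{2+\Lambda/\alpha}K.
\end{equation}

\emph{Part \textbf{a)}.} Store $\phi_t$ and use $\kappa$, so that $\Lambda=0$. All finished profiles can share one memory value. Every other profile that occurs has a proper chain. There are finitely many chains, and a chain of length $h$ accounts for at most $K^h$ profiles.

\emph{Part \textbf{b)}, accuracy.} Use the rounding policy, and put $P_N=P(G\ge N)$. Evaluating \eqref{cvar} at $s+N$ gives
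\begin{align*}
s+\frac{\bar v}\alpha=W&\le s+N+\frac{E(G-N)^+}\alpha\\
&\le s+N+\frac{\bar v+\Lambda-NP_N}\alpha.
\end{align*}
So $P_N\le\alpha+\Lambda/N$. Lemma~\ref{error} then gives $\Lambda\le27\alpha+5\Lambda/N$. Since $N\ge16$, we get $\Lambda\le40\alpha$, and \eqref{transfer} gives accuracy $42/K$.

\emph{Part \textbf{b)}, memory.} Rounding occurs only when $\top$ is already an entry. So every entry of the stored profile is also an entry of the true profile, and the distinct stored entries form a chain. For $x\in S$, list in a fixed order the unfinished profiles that are stable at $x$ and whose distinct entries form a chain.

A chain of length $h$ that does not end in $\top$ accounts for at most $K^h$ members of the list. If the chain ends in $\top$, each of its profiles has the form $\psi|j$, where $\psi$ is obtained by replacing $\top$ with the largest other entry. There are at most $K^{h-1}$ such $\psi$. By Lemma~\ref{count}, the chain accounts for $O(K^{h-1/2})$ members. Thus every list has length $O(K^{d_1})$, with a constant depending only on $L$.

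Let $M_{t+1}$ be the position, in the list for $X_t$, of the stable profile used at time $t$. Reserve one more value for time $0$ and one for finished profiles. From $(M_{t+1},X_t)$, the controller recovers this profile and the control $U_t$. It updates the profile and rounds it at $X_{t+1}$. These maps are Borel because $v$, $q$, and $\kappa$ are Borel. They implement the rounding policy by a stationary controller with window $1$.
\end{proof}

\begin{corollary}[Tight memory bounds]\label{main}
For every specification $L$ in the sense of Definition~\ref{defspec}, there is a constant $B\ge1$ such that
\[
B^{-1}\eps^{-d_\ell}\le m_\ell(L,\alpha,\eps)\le B\,\eps^{-d_\ell}
\]
for all $\ell\ge0$, $\alpha\in(0,1]$, and $\eps\in(0,1]$.
\end{corollary}

\begin{proof}
For the upper bound, apply Theorem~\ref{upper} with the least admissible $K\ge42/\eps$. For the lower bound with $d_\ell>0$, take a proper chain of weight $d_\ell$. Apply Theorem~\ref{lower} with the largest admissible $K$ such that $128h(h+1)K\eps<1$. If there is no such $K$, or if $d_\ell=0$, the bound $m_\ell\ge1$ suffices.
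\end{proof}

\begin{remark}[Time invariance]
The lower bound allows a clock and randomization, whereas the upper bound uses neither. Hence time-invariant controllers achieve the best worst-case order.
\end{remark}

\section{Examples}\label{examples}
We name the elements of a letter after their stage costs.

\emph{Safety.} The cost $\sup_tc_t$ of \cite{wei} corresponds to the words in which every letter contains $c$. The residuals are $\emptyset\subsetneq L$, and they form a chain.

\emph{Reach.} The cost $\inf_tg_t$ corresponds to the words in which some letter contains $g$. The residuals are $L\subsetneq\top$, and they form a chain.

\emph{Reach-avoid.} The cost \eqref{ra} corresponds to the words in which some letter contains $g$ and all letters up to and including it contain $c$. The residuals are $\emptyset\subsetneq L\subsetneq\top$. They form a chain through the one-letter words $\emptyset\subseteq\{c\}\subseteq\{c,g\}$.

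\emph{Several targets.} Suppose that targets $g^1,\dots,g^k$ must be met at times $t_1\le\dots\le t_k$, with the constraint enforced up to time $t_k$. The residuals are $\emptyset$ and one set for each number $0,\dots,k$ of targets already met, the last being $\top$. They form a chain through the letters $\emptyset,\{c\},\{c,g^1\},\dots,\{c,g^1,\dots,g^k\}$.

The neutral letter is $\emptyset$ for the reach problem and $\{c\}$ for the others. Corollary~\ref{main} gives the following orders, uniformly in $\alpha$.
\begin{center}
\begin{tabular}{lcc}
\hline
Problem & Window $0$ & Window $\ell\ge1$\\
\hline
Safety & $\eps^{-1}$ & $\eps^{-1}$\\
Reach & $\eps^{-1}$ & $\eps^{-1/2}$\\
Reach-avoid & $\eps^{-2}$ & $\eps^{-3/2}$\\
$k$ ordered targets & $\eps^{-k-1}$ & $\eps^{-k-1/2}$\\
\hline
\end{tabular}
\end{center}
The first row shows that gridding the running maximum of \cite{wei} is optimal in order for the safety problem.

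Finally, an example familiar from reachability problems shows why we ask for $\eps$-optimality. At a state with $c=0$ and $g=1$, let $u\in[0,\frac12]$ lead to an absorbing target ($c=g=0$) with probability $u$ and to an absorbing obstacle ($c=g=1$) with probability $u^2$. Otherwise, the state is unchanged. A constant control $u>0$ fails with probability $u/(1+u)$, so $V_\alpha^*=0$. However, any policy that can reach the target can also hit the obstacle, so none attains $V_\alpha^*$. The existence of an optimal policy in \cite{wei} therefore does not extend to \eqref{ra}.

\section{Conclusions}\label{conc}
We have determined the worst-case memory needed for $\eps$-optimal CVaR control under Assumption~\ref{as}, for every specification in Definition~\ref{defspec}. Passing from safety to reach-avoid raises the order from $\eps^{-1}$ to $\eps^{-2}$, or to $\eps^{-3/2}$ when the previous state is available. Specifications with deadlines, and those of neither safety nor co-safety type, are not covered by our results.

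\section*{Appendix}
We prove Lemma~\ref{selector} using three standard facts about bounded lower semi-continuous (l.s.c.) functions.
\begin{enumerate}
\item Integration against a weakly continuous kernel preserves lower semi-continuity \cite[Prop. 7.31]{bertsekas}.
\item The minimum over a compact control space is l.s.c.\ and is attained by a Borel selector \cite[Prop. 7.33]{bertsekas}.
\item This minimum commutes with increasing limits \cite[Lemma 4.2.4]{hernandez}.
\end{enumerate}

\begin{proof}
Let $\mathcal F$ be the set of functions $f(x,\phi)\in[0,K]$ that are l.s.c.\ in $x\in S$ and non-increasing in $\phi$ under entrywise inclusion. With $\phi'=\phi\cdot(x,u)$, define
\[
\Phi f(x,\phi,u)\coloneqq(1-\beta)\rho(\phi')+\beta\!\int\! f(x',\phi')\,Q(\mathrm dx'|x,u).
\]
Fix $(\bar x,\bar u)$. By continuity of the costs, $\sigma_r(x,u)\subseteq\sigma_r(\bar x,\bar u)$ for all nearby $(x,u)$ and each of the finitely many thresholds. So, near $(\bar x,\bar u)$, the function $\Phi f$ is at least the expression obtained by holding $\phi'$ fixed at $\phi\cdot(\bar x,\bar u)$. That expression is l.s.c.\ and equals $\Phi f$ at $(\bar x,\bar u)$. Hence $\Phi f$ is l.s.c.\ in $(x,u)$, and $f\mapsto\min_u\Phi f$ maps $\mathcal F$ into itself.

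Let $f_0=\rho$ in the safety case and $f_0=0$ in the co-safety case, and put $f_{t+1}=\min_u\Phi f_t$. In both cases $f_0\le f_1$, so $f_t$ increases to some $f\in\mathcal F$. By the facts above, $f=\min_u\Phi f$, with a Borel minimizer $\kappa$.

Extend all of these functions to $\partial$ by the value $\rho(\phi)$. Under every policy, $f_0(X_t,\phi_t)\to G$ almost surely and boundedly. Induction on $t$ gives $f_t(x,\phi)\le E f_0(X_t,\phi_t)$, and so $f\le v$. Under $\kappa$,
\[
f(x,\phi)=Ef(X_t,\phi_t)\ge Ef_0(X_t,\phi_t)\to E(G).
\]
Thus $f=v$, and $\kappa$ is optimal. On a finished profile, $G=\rho(\phi)$ under every policy, so we may replace $\kappa$ there by a fixed control.
\end{proof}

\begin{thebibliography}{99}
\bibitem{abate} A. Abate, M. Prandini, J. Lygeros, and S. Sastry, ``Probabilistic reachability and safety for controlled discrete time stochastic hybrid systems,'' \emph{Automatica}, vol. 44, 2008.
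\bibitem{summers} S. Summers and J. Lygeros, ``Verification of discrete time stochastic hybrid systems: A stochastic reach-avoid decision problem,'' \emph{Automatica}, vol. 46, 2010.
\bibitem{wei} C. Wei, M. Fau{\ss}, and M. P. Chapman, ``CVaR-based safety analysis in the infinite time horizon setting,'' arXiv preprint, 2021.
\bibitem{chapman} M. P. Chapman, M. Fau{\ss}, and K. M. Smith, ``On optimizing the Conditional Value-at-Risk of a maximum cost for risk-averse safety analysis,'' \emph{IEEE Trans. Autom. Control}, vol. 68, 2023.
\bibitem{margellos} K. Margellos and J. Lygeros, ``Hamilton--Jacobi formulation for reach--avoid differential games,'' \emph{IEEE Trans. Autom. Control}, vol. 56, 2011.
\bibitem{fisac} J. F. Fisac, M. Chen, C. J. Tomlin, and S. S. Sastry, ``Reach-avoid problems with time-varying dynamics, targets and constraints,'' in \emph{Proc. HSCC}, 2015.
\bibitem{bauerle} N. B\"auerle and J. Ott, ``Markov decision processes with Average-Value-at-Risk criteria,'' \emph{Math. Methods Oper. Res.}, vol. 74, 2011.
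\bibitem{veviurko} G. Veviurko, W. B\"ohmer, and M. de Weerdt, ``To the max: Reinventing reward in reinforcement learning,'' in \emph{Proc. ICML}, 2024.
\bibitem{sharpless} W. Sharpless, D. Hirsch, S. Tonkens, N. Shinde, and S. Herbert, ``Dual-objective reinforcement learning with novel Hamilton-Jacobi-Bellman formulations,'' arXiv preprint, 2025.
\bibitem{fainekos} G. E. Fainekos and G. J. Pappas, ``Robustness of temporal logic specifications for continuous-time signals,'' \emph{Theor. Comput. Sci.}, vol. 410, 2009.
\bibitem{lindemann} L. Lindemann, N. Matni, and G. J. Pappas, ``STL robustness risk over discrete-time stochastic processes,'' in \emph{Proc. IEEE CDC}, 2021.
\bibitem{poiani} R. Poiani, M. Bernasconi, and A. Celli, ``Theoretical foundations of max@$k$ reinforcement learning,'' arXiv:2607.17823, 2026.
\bibitem{kutay} E. Kutay, A. Eryilmaz, and N. Shroff, ``Finite-memory control of POMDPs: Fundamental limits and efficient design,'' arXiv:2611.03414, 2026.
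\bibitem{colcombet} T. Colcombet, N. Fijalkow, and F. Horn, ``Playing safe,'' in \emph{Proc. FSTTCS}, 2014.
\bibitem{miltersen} P. B. Miltersen, N. Nisan, S. Safra, and A. Wigderson, ``On data structures and asymmetric communication complexity,'' \emph{J. Comput. Syst. Sci.}, vol. 57, 1998.
\bibitem{rote} G. Rote, ``The convergence rate of the sandwich algorithm for approximating convex functions,'' \emph{Computing}, vol. 48, 1992.
\bibitem{birman} M. Sh. Birman and M. Z. Solomjak, ``Piecewise-polynomial approximations of functions of the classes $W_p^\alpha$,'' \emph{Math. USSR-Sb.}, vol. 2, 1967.
\bibitem{rockafellar} R. T. Rockafellar and S. Uryasev, ``Conditional value-at-risk for general loss distributions,'' \emph{J. Banking Finance}, vol. 26, 2002.
\bibitem{bertsekas} D. P. Bertsekas and S. E. Shreve, \emph{Stochastic Optimal Control: The Discrete-Time Case}. Academic Press, 1978.
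\bibitem{hernandez} O. Hern\'andez-Lerma and J. B. Lasserre, \emph{Discrete-Time Markov Control Processes: Basic Optimality Criteria}. Springer, 1996.
\end{thebibliography}
\end{document}
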